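# Beating the Communication Lower Bound of Convolution Accelerators on Large Layers without Off-Chip Scratch Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer with $N$ multiply-accumulate operations and sliding window reuse $R$ needs $\Omega(N/\sqrt{RS})$ off-chip accesses when the ordinary algorithm runs with $S$ words of on-chip memory. Fast algorithms escape this bound by storing transformed intermediate data off chip. We show that such storage is unnecessary. We study unit-stride layers on accelerators that can only read inputs and weights and add values into the output array.

For every $\varepsilon>0$, we give an exact dataflow whose traffic is a factor $\Omega((S/R)^{1/10-\varepsilon})$ below the bound, provided that $S/R$ is large and the layer dimensions exceed a polynomial in $S/R$. If the weights may be re-encoded offline and the dimensions exceed a polynomial in $S$, then $(1+O(1/S))N/S$ accesses suffice. Conversely, for almost all real weights, every such accelerator with differentiable on-chip arithmetic needs $N/(S\sqrt R)$ accesses. The second dataflow is therefore optimal up to a constant for each fixed kernel size, and has the optimal leading constant for matrix multiplication. The required dimensions are far larger than those of present networks.

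## I. Introduction

Much of the energy of a convolutional neural network (CNN) accelerator is spent moving data to and from off-chip DRAM. A designer therefore wants to know how little traffic a given on-chip memory permits. Chen, Han and Wang [1] answered this question for the ordinary convolution algorithm. They derived the bound $\Omega(N/\sqrt{RS})$ and met it with a dataflow that devotes the chip to partial sums (Psums) and balances input reuse against weight reuse.

Their proof concerns one computation graph, yet there is good reason to expect the square root to be a property of the hardware. Strassen-like algorithms reduce traffic, but they write transformed intermediate data off chip and read them back. If a machine has no off-chip scratch memory and writes each output once, Abrahamson's theorem [7] gives the square-root bound for *every* matrix multiplication (MM) algorithm.

Accelerators lie between these cases. The input-reuse and weight-reuse dataflows compared in [1] use no scratch memory, but they add Psums into an output several times. We show that this ability alone changes the exponent of $S$. We call a dataflow *accumulating* if it only reads inputs and weights and adds values into outputs. Our contributions, all for unit stride, are as follows.

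- **The square-root bound fails for accumulating dataflows.** For large $S/R$, we reach $O(N/(R^{2/5}S^{3/5}))$ accesses on layers whose dimensions are exponential in $S/R$. Polynomial dimensions suffice at the price of a factor $(S/R)^\varepsilon$. No operand is preprocessed (Theorem 3).
- **Offline preparation of the weights gives $(1+O(1/S))N/S$ accesses**, on layers whose dimensions exceed a polynomial in $S$. This count includes every read of the prepared weights (Theorem 2).
- **Every accumulating dataflow needs $N/(S\sqrt R)$ accesses**, for almost all real weights and arbitrary differentiable on-chip operations. This holds even when weights cost nothing to read (Theorem 1).

The last two results determine the communication cost of large layers with prepared weights in this model. It is $\Theta(N/S)$ for each fixed kernel size, with leading constant 1 for $1\times1$ and fully connected layers. Without preparation, the optimal exponent of $S$ lies between $3/5$ and $1$, and we do not determine it.

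The theorem of [1] remains valid for the algorithm it analyzes. Our results show that it cannot be extended to all algorithms that use the same DRAM interface.

## II. Background

### A. Convolutional Layers

A layer has batch size $B$, $C_I$ input channels, $C_O$ output channels, $K\times K$ kernels and $H_O\times W_O$ output planes. It computes

$$
\mathrm{out}[b,j,u,v]=\sum_{c=1}^{C_I}\sum_{\alpha,\beta=0}^{K-1}\mathrm{in}[b,c,u+\alpha,v+\beta]\;w[j,c,\alpha,\beta]. \tag{1}
$$

Put $R=K^2$ and $N=BH_OW_OC_IC_OR$. A stride $D$ that divides $K$ reduces to this case with $R=K^2/D^2$, by regarding each $D\times D$ block of pixels as $D^2$ channels.

As in [1], unfolding the windows turns (1) into an MM $\mathbf C=\mathbf A\mathbf B$ with dimensions $BH_OW_O$, $RC_I$ and $C_O$. Each entry of $\mathbf A$ is an input word, so unfolding only affects addresses. The *volume* of an MM is the product of its three dimensions.

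### B. Related Work

*Bounds for a fixed algorithm.* Hong and Kung [2] proved the $\Omega(n^3/\sqrt S)$ bound for ordinary MM, and Smith et al. [3] obtained its leading constant 2. Ordinary convolution was analyzed by Demmel and Dinh [4] and in [1]. Chen et al. [5] proved the explicit bound $2N/\sqrt{RS}-2S$. Zhang, Xiao and Tan [6] also treated Winograd's algorithm.

*Bounds for all algorithms.* Abrahamson [7] proved that MM needs $\Omega(n^3/\sqrt S)$ reads on a branching program with $S$ words of state and write-once outputs. Beame, Kornerup and Whitmeyer [8] extended this to quantum algorithms. Both arguments count the correct outputs produced in a short interval, so they do not apply to increments.

*Algorithms with little extra memory.* In-place fast MM uses the output array or the inputs as readable workspace [9], [10]. The catalytic algorithms of [11] break time-space lower bounds using a large memory that they may read and modify. The "ABC" Strassen implementation of Huang et al. [12] is accumulating in our sense, but it increases the leading traffic term. We know of no earlier accumulating dataflow that improves the exponent $1/2$.

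*Ideas that we use.* Section IV uses Pan's trilinear aggregation [13], with families of tripartitions like those of Cohn et al. [14] and of Solomonik and Bläser [15].

The identity in Section V is a relative of Schönhage's identity [16]. Alman and Vassilevska Williams [17] used the latter to compute selected entries of thin products. Karingula and Lovett [18] recast their method as a rule in which each output is a sum of shared products minus a private correction. Our identity has the same form. What we add is a group symmetry that splits the shared products into chip-sized sets with few operands, and a schedule that turns this into a saving in traffic.

Our lower bound combines classical parameter counting with a slicing argument of the kind that Cherukhin and Jukna used for depth-two circuits; see [19].

### C. Preliminary: Accumulating Dataflows

The chip holds $S$ words. The DRAM holds the read-only inputs and weights, and an output array that starts at zero. An *accumulating dataflow* is a sequence of steps of three kinds.

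- **Load:** copy an input or a weight into an on-chip location.
- **Compute:** replace the on-chip contents by a function of them.
- **Update:** add an on-chip word to one entry of the output array.

At the end, the output array must equal (1). The communication $Q$ is the number of loads and updates. We write $Q_{\rm in}$ for the number of input loads and $Q_{\rm out}$ for the number of updates. As in the red-blue pebble game, the sequence of steps is fixed in advance, and its description is not charged to $S$.

Implementing an update as a read followed by a write at most doubles $Q$. Conversely, a dataflow that reloads a Psum only to add further terms can start from zero and issue an update instead. The model thus contains all the dataflows compared in [1].

A dataflow has *prepared weights* if it may also load from a read-only table computed from the weights alone. These loads count toward $Q$, but building the table does not. This models inference, where the same weights serve many batches.

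Our dataflows use only ring operations and integer constants. They are exact over every commutative ring, including the reals and the integers modulo $2^{16}$.

We will twice use the standard bound that a Hamming ball of radius $\delta t$ in $\{0,1\}^t$ has at most $2^{H_2(\delta)t}$ points, where $\delta\le1/2$ and $H_2$ is the binary entropy function.

## III. Layer-Wise Lower Bound for Accumulating Dataflows

In this section words are real numbers. We call the weights *generic* if they are algebraically independent over $\mathbb Q$, which holds outside a set of measure zero.

Fix generic weights. The dataflow may depend on them in any way, and each compute step may be any differentiable map $\mathbb R^S\to\mathbb R^S$. Loading a weight or a table entry is then just a compute step. The proof also allows data-dependent control, provided that near some input the sequence of steps is constant and the steps are differentiable.

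### A. Relation Between Dataflows and Inner Products

A compute step can involve many coefficients. Nevertheless, each load or update contributes only $S$ parameters to the computed map.

**Lemma 1.** *For all small $\eta>0$, one can assign a vector $p_t(\eta)\in\mathbb R^S$ to each input load and each update $t$ so that, for every input $i$ and output $o$,*

$$
\frac{\partial o}{\partial i}=\lim_{\eta\to0}\ \sum_{t\text{ loads }i}\ \ \sum_{\substack{t'\text{ updates }o\\ t'>t}}\langle p_{t'}(\eta),p_t(\eta)\rangle. \tag{2}
$$

*Proof.* Differentiate the execution at one input. Let $\Phi_t$ be the derivative of the state after step $t$ with respect to the state before it. Let $e_t$ be the unit vector of the location that step $t$ loads into or updates from. By the chain rule, $\partial o/\partial i$ is the sum of

$$
e_{t'}^{\mathsf T}\Phi_{t'}\cdots\Phi_{t+1}e_t
$$

over the pairs $(t,t')$ in (2).

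For small $\eta>0$, all the matrices $\Psi_t=(\Phi_t+\eta I)\cdots(\Phi_1+\eta I)$ are invertible. Set $p_t=\Psi_t^{-1}e_t$ for loads and $p_t=\Psi_t^{\mathsf T}e_t$ for updates. Then

$$
\langle p_{t'},p_t\rangle=e_{t'}^{\mathsf T}(\Phi_{t'}+\eta I)\cdots(\Phi_{t+1}+\eta I)e_t,
$$

which has the required limit. ∎

### B. Theoretical Derivation

A *slice* is a set $\mathcal I$ of inputs together with a set $\mathcal O$ of outputs, such that the derivatives $\partial o/\partial i$ for $i\in\mathcal I$ and $o\in\mathcal O$ are pairwise distinct weights.

**Lemma 2.** *For every slice, the number $T$ of loads from $\mathcal I$ and updates to $\mathcal O$ satisfies $ST\ge|\mathcal I||\mathcal O|$.*

*Proof.* Regard the $ST$ coordinates of the vectors attached to these steps as variables. The double sums in (2) give $|\mathcal I||\mathcal O|$ integer polynomials in these variables.

If $ST<|\mathcal I||\mathcal O|$, these polynomials satisfy a nonzero polynomial relation over $\mathbb Q$. By continuity, the limits in (2) satisfy it too. The limits are distinct weights, which contradicts genericity. ∎

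**Theorem 1.** *For generic real weights, every accumulating dataflow with differentiable compute steps, with or without prepared weights, satisfies*

$$
Q_{\rm in}+Q_{\rm out}\ge\frac{N}{S\sqrt R}
\qquad\text{and}\qquad
Q_{\rm in}+R\,Q_{\rm out}\ge\frac NS. \tag{3}
$$

*Proof.* For an image $b$, an input row $u$ and an output column $v$, take

$$
\mathcal I=\{\mathrm{in}[b,c,u,v+\beta]\}_{c,\beta},\qquad
\mathcal O=\{\mathrm{out}[b,j,u-\alpha,v]\}_{j,\alpha}.
$$

Here $0\le\alpha,\beta<K$, and positions outside the output plane are omitted. The derivatives are the weights $w[j,c,\alpha,\beta]$, so this is a slice.

Each of the $N$ terms of (1) pairs an input with an output, and this pair lies in exactly one such slice. Hence $\sum|\mathcal I||\mathcal O|=N$. Each input and each output lies in at most $K$ slices. Summing Lemma 2 gives $SK(Q_{\rm in}+Q_{\rm out})\ge N$.

For the second inequality, let $\mathcal I$ consist of all channels of one input pixel, and let $\mathcal O$ consist of all outputs whose window contains that pixel. Again $\sum|\mathcal I||\mathcal O|=N$. Now each input lies in one slice and each output lies in $R$ slices. ∎

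## IV. Communication-Optimal Dataflow with Prepared Weights

An ordinary dataflow with $S$ accumulators must choose between two kinds of reuse. Giving the accumulators to $S$ output channels makes the most of each loaded input, while giving them to $S$ pixels makes the most of each loaded weight. We obtain both by letting many pixels use the *same* accumulators. The pixels index their data in different ways, which makes the interference between them cheap to remove.

### A. Aggregation of Matrix Multiplications

Fix $g\ge2$, and put $d=\lceil3\log_2g\rceil$ and $t=4d$.

**Lemma 3.** *There are partitions $\{1,\dots,4t\}=\mathsf{Row}_\tau\sqcup\mathsf{Mid}_\tau\sqcup\mathsf{Col}_\tau$ for $1\le\tau\le g$, with parts of sizes $t$, $t$ and $2t$, such that for $\sigma\ne\tau$,*

$$
|\mathsf{Col}_\tau\cap\mathsf{Mid}_\sigma|\ge d,\qquad|\mathsf{Col}_\tau\cap\mathsf{Row}_\sigma|\ge d.
$$

*Proof.* A ball of radius $d$ in $\{0,1\}^t$ has fewer than $2^{3.3d}$ points, and $g\le2^{d/3}$. We can therefore greedily choose $g$ binary words of length $t$ at pairwise distance at least $d$.

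Replace each 0 by the four roles $(\mathsf{Col},\mathsf{Col},\mathsf{Mid},\mathsf{Row})$ and each 1 by $(\mathsf{Mid},\mathsf{Row},\mathsf{Col},\mathsf{Col})$. Every position at which two words differ contributes one element to each intersection. ∎

**Lemma 4.** *The product of a $g2^t\times2^t$ block matrix $\mathbf A$ and a $2^t\times2^{2t}$ block matrix $\mathbf B$ can be computed from $2^{4t}$ main block products and at most $2^{4t}$ correction block products, as follows.*

1. *The left factor of a main product is a sum of $g$ blocks of $\mathbf A$. That of a correction is a single block.*
2. *Every right factor is an integer combination of blocks of $\mathbf B$.*
3. *Every product is added once to each of at most $2^d$ blocks of $\mathbf C$.*

*Proof.* Index the block rows by $\{1,\dots,g\}\times\{0,1\}^t$, the middle dimension by $\{0,1\}^t$, and the block columns by $\{0,1\}^{2t}$. For $z\in\{0,1\}^{4t}$, let $i,k,j$ be its restrictions to $\mathsf{Row}_\tau,\mathsf{Mid}_\tau,\mathsf{Col}_\tau$. Define

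$$
a_\tau(z)=\mathbf A((\tau,i),k),\qquad b_\tau(z)=\mathbf B(k,j),
$$

and let $c_\tau(z)$ be a formal symbol for the output position $((\tau,i),j)$. A term $abc$ means that $ab$ is added at position $c$. The desired MM is

$$
\sum_{z,\tau}a_\tau b_\tau c_\tau
=\sum_z\Big(\sum_\tau a_\tau\Big)\Big(\sum_\sigma b_\sigma\Big)\Big(\sum_\nu c_\nu\Big)
-\sum_{\substack{\tau,\sigma,\nu\\ \text{not all equal}}}\sum_z a_\tau b_\sigma c_\nu .
$$

The first sum on the right gives the main products, each with $g\le2^d$ destinations. Consider one triple in the second sum.

If $\nu\ne\tau$, choose $d$ coordinates in $\mathsf{Col}_\tau\cap\mathsf{Mid}_\nu$. Neither $a_\tau$ nor $c_\nu$ depends on them, so the summation over them moves inside the factor $b_\sigma$.

If $\nu=\tau$, then $\sigma\ne\tau$, and we choose $d$ coordinates in $\mathsf{Col}_\tau\cap\mathsf{Row}_\sigma$. Neither $a_\tau$ nor $b_\sigma$ depends on them, so the summation over them sends one product to $2^d$ distinct positions.

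In either case the triple costs $2^{4t-d}$ products, with the minus sign absorbed into the right factor. There are fewer than $g^3\le2^d$ triples. ∎

### B. Workload and Storage Mapping

We store all right factors of Lemma 4 in the prepared table. Let the blocks of $\mathbf A$ have size $n_1\times n_2$ and those of $\mathbf B$ have size $n_2\times n_3$. Put $h=S-2$, and suppose that $h$ divides $n_3$ and that $n_2\ge2^d$.

Consider a block product whose left factor is a sum of $\mu$ blocks. We compute it one $1\times h$ tile at a time, in $h$ accumulators. For each of the $n_2$ middle indices, we first load $\mu$ input words and sum them in one register. We then stream $h$ table words through the remaining register, multiplying and accumulating. The finished tile is added to its destinations. The traffic of this block product is at most

$$
n_1n_2n_3\Big(\frac\mu h+1+\frac{2^d}{n_2}\Big)\le n_1n_2n_3\Big(\frac\mu h+2\Big).
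$$

The whole MM has volume $V=g2^{4t}n_1n_2n_3$. Summing over the main products ($\mu=g$) and the corrections ($\mu=1$) gives

$$
Q\le V\Big(\frac1{S-2}+\frac5g\Big). \tag{4}
$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $S\ge3$ and $\min\{BH_OW_O,C_I,C_O\}\ge S^c$, the layer has an accumulating dataflow with prepared weights and*

$$
Q\le\big(1+O(1/S)\big)\frac NS.
$$

*The table is at most $S^{O(1)}$ times as large as the weights, and each output is updated at most $S^{c-2}$ times.*

*Proof.* Take $g=S^2$, so that $2^t=S^{O(1)}$. Pad the three dimensions of the unfolded MM with zeros, to multiples of $g2^t$, $2^t$ and $h2^{2t}$ respectively. The padding is not stored, and updates to padded outputs are skipped.

For large enough $c$, we have $V\le(1+1/S)^3N$ and $n_2\ge2^d$, so (4) gives the bound on $Q$. There are at most $2^{4t+1}\le S^{c-2}$ block products. Each needs one block of the table and updates a given output at most once. ∎

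**Corollary 1.** *Suppose that the weights are generic and the layer satisfies the hypotheses of Theorem 2. Among differentiable accumulating dataflows with prepared weights, the minimum communication is*

1. *$\Theta(N/S)$ for each fixed $K$;*
2. *$(1+O(1/S))N/S$ for $K=1$;*
3. *$(1\pm O(1/S))N/S$ for every $K$, if each output may be updated at most $C_I/S^2$ times.*

*Proof.* Theorem 2 gives all three upper bounds, since $S^{c-2}\le C_I/S^2$. The first inequality of (3) gives the lower bounds in 1 and 2. In case 3 there are $N/(RC_I)$ outputs, so $RQ_{\rm out}\le N/S^2$, and the second inequality applies. ∎

## V. Dataflow without Prepared Weights

Forming the right factors of Section IV on chip would cost too many weight loads, so we need another identity. We express the outputs through a collection of *shared* products that is smaller than the output array, plus a few *private* products per output. The shared products are computed with their Psums resident on chip. The private ones are computed with their left factors resident on chip.

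### A. Shared and Private Products

Let $\Gamma$ be an abelian group of order $g$. We use two index structures, which are constructed in Section V-C.

A **row system** is an action of $\Gamma$ on a finite set $\mathcal X=I\times\Lambda$, where $|\Lambda|=q$. Write $\lambda(x)$ for the $\Lambda$-coordinate of $x$. The system comes with a set $U\subseteq\Lambda$ of size $\rho$ and integers $\gamma(k,u)$. For every $\tau\ne0$, every $i\in I$ and every map $\varphi$ from $\Lambda$ to an abelian group, the function $\psi(k)=\varphi(\lambda(\tau\cdot(i,k)))$ must satisfy

$$
\psi(k)=\sum_{u\in U}\gamma(k,u)\psi(u)\qquad\text{for all }k\in\Lambda. \tag{5}
$$

A **column system** is a finite set $\mathcal Y$ with three objects for each $\tau\in\Gamma$: a function $f_\tau:\mathcal Y\to\{0,1\}$, a sign function $\chi_\tau:\mathcal Y\to\{\pm1\}$, and a partition of $\mathcal Y$ into *$\tau$-cells* of size $s$. Every $\tau$-cell $Z$ must satisfy

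$$
\sum_{y\in Z}\chi_\tau(y)f_\sigma(y)=
\begin{cases}1&\sigma=\tau,\\0&\sigma\ne\tau.\end{cases} \tag{6}
$$

In coding terms, this is a linear locally decodable code with $s$ queries.

Let $J$ be the set of pairs $(\tau,Z)$ in which $Z$ is a $\tau$-cell, so that $|J|=g|\mathcal Y|/s$. Write $j_\tau(y)$ for the pair $(\tau,Z)$ with $y\in Z$.

Consider an $I\times\Lambda$ block matrix $\mathbf A$ and a $\Lambda\times J$ block matrix $\mathbf B$. The blocks of $\mathbf A$ are thus indexed by $\mathcal X$. For $x\in\mathcal X$ and $y\in\mathcal Y$, define

$$
F(x,y)=\sum_{\sigma\in\Gamma}f_\sigma(y)\,\mathbf A(\sigma\cdot x),\qquad
G(x,y)=\sum_{\sigma\in\Gamma}\mathbf B\big(\lambda(\sigma\cdot x),j_\sigma(y)\big). \tag{7}
$$

Let $G_\tau(x,y)$ be the second sum with the term $\sigma=\tau$ omitted.

**Lemma 5.** *Let $i\in I$ and $j=(\tau,Z)\in J$, and put $x_k=(-\tau)\cdot(i,k)$ for $k\in\Lambda$. Then $\mathbf C=\mathbf A\mathbf B$ satisfies*

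$$
\mathbf C(i,j)=\sum_{y\in Z}\sum_{k\in\Lambda}\chi_\tau(y)F(x_k,y)G(x_k,y)\;-\;\sum_{y\in Z}\sum_{u\in U}E_{y,u}\,G_\tau(x_u,y), \tag{8}
$$

*where $E_{y,u}=\chi_\tau(y)\sum_k\gamma(k,u)F(x_k,y)$.*

*Proof.* Let $y\in Z$. Since $\tau\cdot x_k=(i,k)$, we have

$$
G(x_k,y)=\mathbf B(k,j)+G_\tau(x_k,y).
$$

For $\sigma\ne\tau$, we have $\sigma\cdot x_k=(\sigma-\tau)\cdot(i,k)$. Thus (5) applies to each term of $G_\tau$, and

$$
G_\tau(x_k,y)=\sum_{u\in U}\gamma(k,u)G_\tau(x_u,y).
$$

Substituting these two equations, the first double sum in (8) becomes

$$
\sum_k\Big(\sum_{y\in Z}\chi_\tau(y)F(x_k,y)\Big)\mathbf B(k,j)+\sum_{y\in Z}\sum_{u\in U}E_{y,u}G_\tau(x_u,y).
$$

By (6), the expression in parentheses equals $\mathbf A(\tau\cdot x_k)=\mathbf A(i,k)$. ∎

The products $F(x,y)G(x,y)$ are the shared ones. Each occurs in exactly $g$ outputs, one for each $\tau$. The $s\rho$ products in the second double sum of (8) are private to $(i,j)$.

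### B. Workload and Storage Mapping

In the next lemma, memory and traffic are counted in matrix entries. The proof uses only that the product of two entries is bilinear, so we may later take the entries to be tiles of words.

**Lemma 6.** *Given a row system and a column system, let $M\ge4$ be an integer with $gq\le M\le|\mathcal X|$. Consider an MM of volume $V$ whose dimensions are all at least $M^2\max\{|\mathcal X|,g|\mathcal Y|\}$. It has an accumulating dataflow without prepared weights that holds at most $6M$ entries on chip and moves*

$$
O\left(Vs\Big(\frac1g+\frac qM+\frac\rho q\sqrt{\frac gM}\Big)\right) \tag{9}
$$

*entries.*

*Proof.* Pad the dimensions to $|I|n_1$, $qn_2$ and $|J|n_3$. Each dimension at most doubles, and $n_1,n_2,n_3\ge M^2$. Up to a constant factor, we may therefore assume

$$
V=|\mathcal X||\mathcal Y|\,\frac gs\,n_1n_2n_3.
$$

We evaluate the two parts of (8) in separate phases.

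*Phase 1: shared products.* Every orbit of $\Gamma$ has at most $g\le M$ elements. Pack the orbits greedily into bins of size at most $2M$, so that all bins but the last have size at least $M$. There are at most $|\mathcal X|/M+1\le2|\mathcal X|/M$ bins.

For each bin $X$, each $y\in\mathcal Y$ and each position $(r_1,r_3)$ within an output block, do the following.

1. Clear one accumulator for each $x\in X$.
2. For $r_2=1,\dots,n_2$:
   - Load entry $(r_1,r_2)$ of $\mathbf A(x)$ for every $x\in X$.
   - Load entry $(r_2,r_3)$ of $\mathbf B(k,j_\sigma(y))$ for every $k\in\Lambda$ and $\sigma\in\Gamma$.
   - For each $x\in X$, form the corresponding entries of $F(x,y)$ and $G(x,y)$, and add their product to accumulator $x$.
3. Add each accumulator to its $g$ outputs, with the signs given in (8).

A bin is a union of orbits, so every operand in (7) is on chip when it is needed. The phase holds at most $2M$ accumulators, $2M$ entries of $\mathbf A$, $gq\le M$ entries of $\mathbf B$ and three temporaries. The number of loads is at most

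$$
|\mathcal Y|n_1n_2n_3\Big(|\mathcal X|+\frac{2|\mathcal X|}{M}\,gq\Big)=Vs\Big(\frac1g+\frac{2q}M\Big).
$$

The number of updates is $g|\mathcal X||\mathcal Y|n_1n_3=Vs/n_2$, which is at most $Vsq/M$.

*Phase 2: private products.* There are $|I||J|s\rho$ private block products, of total volume $Vs\rho/q$. Each has a single destination block. An entry of its left factor $E$ is an integer combination of at most $gq$ entries of $\mathbf A$. An entry of its right factor is a sum of fewer than $g$ entries of $\mathbf B$.

Put $h_2=\lfloor\sqrt{M/g}\rfloor$ and $h_1=gh_2$, so that $h_1h_2\le M$. Cut $E$ into at most $4n_1n_2/(h_1h_2)$ tiles of size at most $h_1\times h_2$.

For each tile, form it on chip using at most $gqh_1h_2$ loads, and keep it there while visiting the $n_3$ columns. For each column, form the required entries of the right factor using at most $gh_2=h_1$ loads. Multiply them by the tile, and add the negated results to the outputs using at most $h_1$ updates.

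This phase holds at most $2M+3$ entries. One block product costs at most

$$
4n_1n_2n_3\Big(\frac{gq}{n_3}+\frac2{h_2}\Big)\le20\,n_1n_2n_3\sqrt{\frac gM},
$$

because $gq/n_3\le1/M$ and $h_2\ge\frac12\sqrt{M/g}$. Adding the two phases proves (9). ∎

Apart from the factor $\rho$, the three terms in (9) balance at $g=M^{3/5}$ and $q=M^{2/5}$. The traffic is then $O(Vs\rho M^{-3/5})$. It remains to make $s\rho$ small.

### C. Construction of the Index Structures

**Lemma 7.** *For all sufficiently large $M$, there are row and column systems with $g=\Theta(M^{3/5})$, $q=\Theta(M^{2/5})$ and $gq\le M\le|\mathcal X|$. They can be chosen to satisfy either of the following.*

*(a) $s\rho=2$ and $M^2\max\{|\mathcal X|,g|\mathcal Y|\}\le2^M$.*

*(b) For a given $\varepsilon>0$, $s\rho\le M^\varepsilon$ and $|\mathcal X|,|\mathcal Y|\le M^{O_\varepsilon(1)}$. Here the threshold on $M$ depends on $\varepsilon$.*

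*Proof.* Put $a=\lfloor\frac35\log_2M\rfloor$ and $\kappa=\lfloor\frac25\log_2M\rfloor$. Take $\Gamma=\mathbb F_2^a$, $g=2^a$ and $q=2^\kappa$. Then $gq\le M$, and $a\le2\kappa$ for large $M$.

*(a)* Let $\mathcal X=\Lambda^\Gamma$, with the shift action $(\tau\cdot x)_\sigma=x_{\sigma+\tau}$. Let $\lambda(x)=x_0$, and let the other coordinates form the index $i$. For $\tau\ne0$, the value $\lambda(\tau\cdot x)=x_\tau$ does not depend on $x_0$. Thus $\psi$ is constant, and (5) holds with $\rho=1$ and $\gamma=1$.

Let $\mathcal Y=\{0,1\}^\Gamma$, $f_\tau(y)=y_\tau$ and $\chi_\tau(y)=2y_\tau-1$. The $\tau$-cells are the edges of the cube in direction $\tau$. Then (6) holds with $s=2$. The sizes $|\mathcal X|=q^g$ and $|\mathcal Y|=2^g$ satisfy the stated bounds for large $M$.

*(b)* Choose $\delta\in(0,1/2)$ with $\delta+H_2(\delta)\le\varepsilon$. Put $e=\lceil4/\delta\rceil$ and $r=\lfloor\delta\kappa\rfloor$. For large $M$, we have $r\ge\delta\kappa/2$.

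We first need a linear map $L:\Gamma\to(\mathbb F_2^e)^\kappa$ such that, for every $\tau\ne0$, at most $r$ of the $\kappa$ components of $L(\tau)$ vanish. For a uniformly random linear map, a fixed $\tau\ne0$ violates this with probability at most $2^\kappa2^{-e(r+1)}\le2^{-3\kappa}$. Since $g\le2^{2\kappa}$, a suitable $L$ exists.

Let $\mathcal X$ consist of the bit arrays $(x_{l,v})$ with $1\le l\le\kappa$ and $v\in\mathbb F_2^e$. Set

$$
(\tau\cdot x)_{l,v}=x_{l,\,v+L(\tau)_l},\qquad\lambda(x)=(x_{l,0})_{l}\in\Lambda=\{0,1\}^\kappa,
$$

and let the remaining bits form $i$. Bit $l$ of $\lambda(\tau\cdot(i,k))$ is $k_l$ if $L(\tau)_l=0$, and is a bit of $i$ otherwise. Hence, for $\tau\ne0$, the function $\psi$ depends on at most $r$ bits of $k$.

Identify bit strings with sets. Möbius inversion gives

$$
\psi(k)=\sum_{T\subseteq k}\ \sum_{u\subseteq T}(-1)^{|T\setminus u|}\psi(u).
$$

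The inner sum vanishes if $T$ contains a bit on which $\psi$ does not depend, and so it vanishes whenever $|T|>r$. This proves (5) with

$$
U=\{u:|u|\le r\},\qquad\gamma(k,u)=\sum_{u\subseteq T\subseteq k,\ |T|\le r}(-1)^{|T\setminus u|}.
$$

Thus $\rho\le2^{H_2(\delta)\kappa}$. For large $M$, the size $|\mathcal X|=2^{\kappa2^e}$ lies between $M$ and $M^{O_\varepsilon(1)}$.

For the column system, put $m=r2^e$. Since $\binom mr\ge2^{er}\ge2^{2\kappa}\ge g$, we can assign distinct $r$-element sets $T_\tau\subseteq\{1,\dots,m\}$ to the elements of $\Gamma$. Let

$$
\mathcal Y=\{0,1\}^m,\qquad f_\tau(y)=\prod_{l\in T_\tau}y_l,\qquad\chi_\tau(y)=\prod_{l\in T_\tau}(2y_l-1).
$$

The $\tau$-cells are the subcubes in which exactly the coordinates of $T_\tau$ vary. If $\sigma=\tau$, one point of the cell contributes to (6), and it contributes 1. If $\sigma\ne\tau$, flipping a coordinate in $T_\tau\setminus T_\sigma$ cancels the terms in pairs.

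Hence $s=2^r$, $|\mathcal Y|=M^{O_\varepsilon(1)}$, and $s\rho\le2^{(\delta+H_2(\delta))\kappa}\le M^\varepsilon$. ∎

We now apply these lemmas to tiles of a layer, which preserves sliding window reuse.

**Theorem 3.** *Suppose that $H_O,W_O\ge K$, and put $n=\min\{BH_OW_O/R,\,C_I,\,C_O\}$.*

*(a) If $S/R$ exceeds an absolute constant and $n\ge2^{S/R}$, the layer has an accumulating dataflow without prepared weights such that*

$$
Q=O\left(\frac{N}{R^{2/5}S^{3/5}}\right)=O\left(\frac{N}{\sqrt{RS}}\Big(\frac RS\Big)^{1/10}\right).
$$

*(b) For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, if $S/R\ge c_\varepsilon$ and $n\ge(S/R)^{c_\varepsilon}$, the layer has such a dataflow with*

$$
Q=O\left(\frac{N}{\sqrt{RS}}\Big(\frac RS\Big)^{1/10-\varepsilon}\right).
$$

*Proof.* Cut the output planes into $K\times K$ tiles. Over the batch, the number $P$ of tile positions satisfies $BH_OW_O/R\le P\le4BH_OW_O/R$.

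Let entry $(p,c)$ of $\mathbf A$ be the $(2K-1)\times(2K-1)$ patch of input channel $c$ under tile $p$. Let entry $(c,j)$ of $\mathbf B$ be the kernel $w[j,c,\cdot,\cdot]$. Define the product of two entries to be their $K\times K$ convolution, which is bilinear. Inputs beyond the boundary are taken to be zero, and outputs beyond it are discarded.

The layer is now an MM with dimensions $P$, $C_I$ and $C_O$, all at least $n$. Its volume is $V\le4N/R^2$, and each entry occupies at most $4R$ words.

Take $M=\lfloor S/(24R)\rfloor$, so that $6M$ entries fit on chip. By Lemma 7, the assumptions on $n$ imply the dimension condition of Lemma 6. That lemma gives

$$
Q=4R\cdot O\big(Vs\rho M^{-3/5}\big)=O\left(\frac{s\rho\,N}{R^{2/5}S^{3/5}}\right).
$$

Finally, $s\rho=2$ in case (a) and $s\rho\le(S/R)^\varepsilon$ in case (b). ∎

### D. Summary

The table collects the bounds for fixed $R$, large $S$ and sufficiently large layers. The lower bound in the last two rows assumes generic real weights and differentiable operations.

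| Dataflows | Lower bound | Upper bound |
|---|---|---|
| Ordinary algorithm [1] | $\Omega(N/\sqrt{RS})$ | $O(N/\sqrt{RS})$ |
| Accumulating | $N/(S\sqrt R)$ | $O(N/(R^{2/5}S^{3/5}))$ |
| Accumulating, prepared weights | $N/(S\sqrt R)$ | $(1+O(1/S))N/S$ |

The saving does not depend on excessive on-chip work. In Theorem 3(a), the two phases use $O(V)$ additions of entries and $O(V/q)$ products of entries, which is $O(N)$ word operations in total.

Repeated updates, on the other hand, are essential to Theorem 3. Take $K=1$ and words in a fixed finite field. For $n\ge S^{c_\varepsilon}$ and large $S$, part (b) multiplies two $n\times n$ matrices with $O(n^3/S^{3/5-\varepsilon})$ loads and updates. When $n$ is polynomial in $S$, every algorithm with write-once outputs needs $\Omega(n^3/\sqrt S)$ reads [7]. Abrahamson's tradeoff therefore fails by a polynomial factor once outputs can be incremented, even though the algorithm never reads them.

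## VI. Conclusions

An accelerator that only reads its operands and adds into its outputs is not subject to the $N/\sqrt{RS}$ bound on sufficiently large layers. It can keep the Psums of many outputs in the same accumulators and remove the interference with later updates. With prepared weights, this reduces the communication to about $N/S$. For fixed kernel size and generic real weights, no differentiable accumulating dataflow does better by more than a constant factor.

Three questions remain open. We have not determined the optimal exponent of $S$ without prepared weights. With prepared weights and unrestricted updates, a factor $\sqrt R$ separates our bounds. Finally, our constructions need very large layers, on which fast MM with off-chip scratch memory would communicate less still. We do not know whether an accumulating dataflow can gain at practical layer sizes.

## References

[1] X. Chen, Y. Han and Y. Wang, "Communication lower bound in convolution accelerators," HPCA, 2020. arXiv:1911.05662.

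[2] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," STOC, 1981.

[3] T. M. Smith, B. Lowery, J. Langou and R. A. van de Geijn, "A tight I/O lower bound for matrix multiplication," arXiv:1702.02017.

[4] J. Demmel and G. Dinh, "Communication-optimal convolutional neural nets," arXiv:1802.06905.

[5] A. Chen, J. Demmel, G. Dinh, M. Haberle and O. Holtz, "Communication bounds for convolutional neural networks," PASC, 2022. arXiv:2204.08279.

[6] X. Zhang, J. Xiao and G. Tan, "I/O lower bounds for auto-tuning of convolutions in CNNs," arXiv:2012.15667.

[7] K. Abrahamson, "Time-space tradeoffs for algebraic problems on general sequential machines," J. Comput. Syst. Sci., vol. 43, 1991.

[8] P. Beame, N. Kornerup and M. Whitmeyer, "Quantum time-space tradeoffs for matrix problems," arXiv:2401.05321.

[9] B. Boyer, J.-G. Dumas, C. Pernet and W. Zhou, "Memory efficient scheduling of Strassen-Winograd's matrix multiplication algorithm," ISSAC, 2009. arXiv:0707.2347.

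[10] J.-G. Dumas and B. Grenet, "In-place accumulation of fast multiplication formulae," arXiv:2307.12712.

[11] A. Morrison Orozco, N. Sheffield and R. Williams, "Computing faster with a full memory: Catalytic algorithms break time-space lower bounds," arXiv:2610.24377.

[12] J. Huang, T. M. Smith, G. M. Henry and R. A. van de Geijn, "Implementing Strassen's algorithm with BLIS," arXiv:1605.01078.

[13] V. Y. Pan, "Fast feasible and unfeasible matrix multiplication," arXiv:1804.04102.

[14] H. Cohn, R. Kleinberg, B. Szegedy and C. Umans, "Group-theoretic algorithms for matrix multiplication," FOCS, 2005.

[15] E. Solomonik and M. Bläser, "Simultaneous matrix multiplication by tensor contraction aggregation," arXiv:2610.26563.

[16] A. Schönhage, "Partial and total matrix multiplication," SIAM J. Comput., vol. 10, 1981.

[17] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

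[18] S. R. Karingula and S. Lovett, "A simplified proof of polynomial improvements for 3SUM and APSP," arXiv:2610.15663.

[19] S. Jukna, "Entropy of operators or why matrix multiplication is hard for depth-two circuits," Theory Comput. Syst., vol. 46, 2010.
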